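# Nesterov's Acceleration for Unbounded Convex Functions Misses the Minimum-Norm Point under Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a smooth convex function whose gradient is bounded and bounded away from zero. In Euclidean space, Nesterov's ODE travels a distance of order $t^2$, and its normalized displacement converges to the minimum-norm point of the gradient set. We show that curvature destroys this behavior for every such function, not only for worst-case ones. On a symmetric space of nonpositive curvature, the Euclidean result survives exactly when the optimal direction at infinity lies in the Euclidean factor. In particular, it fails for almost every trajectory on every unstable instance of operator or tensor scaling. Under pinched negative curvature, almost every trajectory travels only $\mathcal O((t\log t)^{2/3})$, so the accelerated flow is slower than gradient flow. An explicit function on the hyperbolic plane shows that the exponent $2/3$ is tight. In discrete time, we prove a bound of $\mathcal O(k^{3/2})$ for Nesterov's method with small step size on hyperbolic space.

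**MSC-class** 90C25, 53C35, 37N40

## 1 Introduction

We consider geodesically convex minimization on a Hadamard manifold $\mathcal M$:
$$\text{minimize } f(x)\qquad\text{s.t. } x\in\mathcal M .$$
Our interest is in the case $\kappa:=\inf_x\|\nabla f(x)\|>0$, in which $f$ is lower-unbounded. For operator and tensor scaling, this is the case of an unscalable input, and $\kappa$ is the distance from the origin to the moment polytope [3]. Hirai and Sakabe [12] showed that gradient flow diverges at speed $\kappa$ toward a distinguished point $\xi$ at infinity, which certifies unboundedness.

Sakabe [18] recently accelerated this result for $\mathcal M=\mathbb R^n$. The continuous-time model [19] of Nesterov's accelerated gradient (NAG) method [17] is the *NAG ODE*
$$\nabla_t\dot x(t)+\frac\alpha t\,\dot x(t)+\nabla f(x(t))=0, \tag{1}$$
where $\nabla_t$ is the covariant derivative. We fix $\alpha>1$; the standard choice is $\alpha=3$. With $x_0$ the initial point, define
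$$p(t):=-\frac{\alpha+1}{t}\,\dot x(t),\qquad q(t):=-\frac{2(\alpha+1)}{t^2}\log_{x_0}x(t).$$
If $\operatorname{dom}f^*$ has a minimum-norm point $p^\star$, then $\|p(t)-p^\star\|^2$ and $\|q(t)-p^\star\|^2$ are $\mathcal O(t^{-2})$ [18]. Since $\|p^\star\|=\kappa$, the trajectory diverges quadratically.

The non-commutative scaling problems that motivate [18] live on curved spaces. This leads to the following question:

> $(\star)$ Does the accelerated trajectory still find the minimum-norm point on a curved space? If not, how fast does it diverge?

A short computation shows what can go wrong. On the upper half-plane $\{(z,y)\mid y>0\}$, take the convex function $f=-\log y$, for which $\kappa=1$. Along (1), the quantity $c=t^\alpha\dot z/y^2$ is constant, so the speed is at least $|c|\,y\,t^{-\alpha}$. The speed is also $\mathcal O(t)$. Unless $c=0$, we obtain
$$f(x(t))\ge-(\alpha+1)\log t-\mathcal O(1). \tag{2}$$
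This computation uses a symmetry. One might hope that a function with steep walls around the optimal ray would keep the trajectory on course. We show that no function does so.

**Theorem 1.1** (informal version of Theorem 3.1). *Let $\mathcal M$ be a symmetric space. If $\xi$ lies in its Euclidean factor, then every trajectory of (1) finds the minimum-norm point. Otherwise, almost every trajectory satisfies $\limsup_{t\to\infty}\|q(t)\|<\kappa$.*

In the Euclidean case, $q(t)$ always belongs to $\operatorname{dom}f^*$. For an unscalable tensor, in contrast, its spectrum eventually stays outside the moment polytope. Under strictly negative curvature, the loss is much larger, and we determine its exponent.

**Theorem 1.2** (informal version of Theorems 4.1 and 4.5). *Under pinched negative curvature, for every objective, almost every trajectory of (1) satisfies*
$$d(x_0,x(t))=\mathcal O\big((t\log t)^{2/3}\big).$$
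*For an explicit objective on the hyperbolic plane, an open set of trajectories satisfies $d(x_0,x(t))=\Theta(t^{2/3})$.*

Thus negative curvature reverses the ranking of the two flows, for every value of $\alpha>1$. Table 1 summarizes the results.

**Table 1.** Distance from the initial point when $\kappa>0$. The last three rows hold for almost every trajectory.

| Method / ODE | Space | Distance |
|---|---|---|
| Gradient flow [12] | Hadamard manifold | $\sim\kappa t$ |
| NAG ODE [18] | $\mathbb R^n$ | $\sim\frac{\kappa t^2}{2(\alpha+1)}$ |
| NAG ODE (Theorem 3.1) | symmetric, no Euclidean factor | at most a fraction $<1$ of the above |
| NAG ODE (Theorem 4.1) | pinched negative curvature | $\Omega(\log t)$ and $\mathcal O((t\log t)^{2/3})$ |
| NAG method (Theorem 5.1) | hyperbolic space | $\mathcal O(k^{3/2})$ |

"Almost every" refers to the position and velocity at a positive time. The case $c=0$ above shows that exceptions exist. Starting from rest gives no robust protection: at a point with positive definite Hessian, an arbitrarily small local change of $f$ makes the trajectory from rest typical (Proposition 2.4).

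The exponent $2/3$ arises as follows. A fast trajectory nearly follows a geodesic. To descend a further distance $h$ without slowing down, it must be aimed with a precision exponentially small in $h$. The friction $\alpha/t$ compresses phase-space volume only polynomially, so a typical trajectory gains only $\mathcal O(\log t)$ before it flies off and has to turn back. At speed $V$, turning back takes time of order $V$. The total gain is therefore about $(t/V)\log t$, and it has to supply the kinetic energy $V^2/2$.

### 1.1 Background and Related Work

**Unbounded objectives on manifolds.** After [12], Doğan, Sakabe, and Walter [7] developed a mirror descent theory on Hadamard manifolds. It gives $\mathcal O(k^{-1})$ rates for convex optimization on moment polytopes. Hence the unaccelerated half of [18] extends to curved spaces. Our results show that the accelerated half does not.

**Riemannian acceleration.** Alimisis et al. [1] analyzed (1) on bounded domains, with $\alpha$ depending on the curvature and the diameter. Discrete methods with such dependence appear in [13, 15]. Hamilton and Moitra [10] and Criscitiello and Boumal [5, 6] proved that negative curvature obstructs acceleration in the oracle model; see [4, 21] for tight bounds in the nonsmooth case. These lower bounds also exploit exponential volume growth. They apply to all deterministic algorithms, but each uses a specially constructed function with a minimizer. Our results concern one dynamics and hold for every function in the class, including those that arise in scaling.

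**Techniques.** Discarding a null set of initial points by an instability argument is familiar from saddle-point avoidance [14]. Our use of the Liouville measure with the Borel–Cantelli lemma resembles the easy half of Sullivan's logarithm law [20]. The tight example uses the principle of phase stability from particle accelerators, due to Veksler and McMillan [16].

### 1.2 Organization of This Paper

Section 2 fixes the setting. Section 3 treats symmetric spaces. Section 4 proves the bound under negative curvature and its tightness. Section 5 treats discrete time, and Section 6 lists what remains open.

## 2 Preliminaries

Throughout, $\mathcal M$ is a Hadamard manifold of dimension $n\ge2$ with distance $d$. We refer to [2, 8] for background. The letters $C$ and $c$ denote positive constants that may change from line to line.

### 2.1 Unbounded Convex Functions and Comparison Geometry

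Let $\mathcal F(\mathcal M)$ be the set of $C^2$ functions $f$ such that, for some $L$ and $G$,
$$0\preceq\nabla^2f\preceq LI,\qquad\|\nabla f\|\le G,\qquad\kappa:=\inf_x\|\nabla f(x)\|>0 .$$

**Proposition 2.1** ([12, Theorem 3.1]). *For $f\in\mathcal F(\mathcal M)$, there is a unique point $\xi$ at infinity such that $f$ has asymptotic slope $-\kappa$ along the unit-speed rays to $\xi$.*

Let $b$ be a Busemann function of $\xi$. It is convex and $C^2$, and $-\nabla b$ is the unit vector pointing to $\xi$ [11]. By convexity, the slope of $f$ along a ray never exceeds its asymptotic slope. Hence
$$\langle\nabla f,\nabla b\rangle\ge\kappa. \tag{3}$$
The vector field $p^\star(x):=\kappa\nabla b(x)$ takes the place of the minimum-norm point. Applying convexity at a point where $\|\nabla f\|\le\kappa+\varepsilon$ gives
$$f(x)\ge-(\kappa+\varepsilon)\,d(x_0,x)-C_\varepsilon\qquad(\varepsilon>0). \tag{4}$$

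We use the following standard comparison results. Whenever the curvature is bounded below, a ball of radius $R$ has volume at most $Ce^{CR}$.

**Proposition 2.2** (see [9, 11]). *Suppose that the sectional curvature lies in $[-\Lambda^2,-1]$.*

- *(a) It holds that $\nabla^2b\preceq\Lambda I$. Moving a distance $s$ along the rays to $\xi$ multiplies the length of vectors orthogonal to $\nabla b$ by at most $e^{-s}$.*
- *(b) Let $r$ be the distance to a complete geodesic. Where $r>0$, it holds that $\nabla^2r\succeq(\tanh r)I$ on $(\nabla r)^\perp$.*

By (b), $h=\sinh r$ satisfies $h''\ge h$ along unit-speed geodesics. Thus, at a point of a segment whose endpoints $y_0,y_1$ are at distances $s_0,s_1$ from it,
$$h\le e^{-s_0}h(y_0)+e^{-s_1}h(y_1). \tag{5}$$

**Proposition 2.3** (Riccati comparison [9]). *Let $K(s)\succeq K_0$ be symmetric matrices. Let $Z''=KZ$ and $Z_0''=K_0Z_0$, both with initial value $0$ and initial derivative $I$. Then $\det Z\ge\det Z_0$ up to the first positive zero of $\det Z_0$.*

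### 2.2 Trajectories of the NAG ODE

Fix $t_0>0$. A *trajectory* is a solution of (1) on $[t_0,\infty)$, and $x_0:=x(t_0)$. We write $v(t):=\|\dot x(t)\|$ and $\ell(t):=\int_{t_0}^tv$. The energy $E:=v^2/2+f(x)$ satisfies
$$E(t)=E(t_0)-\int_{t_0}^t\frac\alpha s\,v(s)^2\,ds. \tag{6}$$
Since $\nabla f$ is bounded, the flow from time $t_0$ to time $t$ is a $C^1$ diffeomorphism of $T\mathcal M$. The Liouville measure on $T\mathcal M$ is the Riemannian volume times the Lebesgue measure on the fibers. Only the friction term has nonzero divergence, so
$$\text{the flow multiplies the Liouville measure by }(t_0/t)^{\alpha n}. \tag{7}$$
"Almost every trajectory" refers to this measure and does not depend on $t_0$.

To prove such statements, it suffices to consider initial states in a compact set $\Omega\subset T\mathcal M$, on which constants may depend. Since $\dot v\le G$, there is $C_0\ge1$ such that all trajectories from $\Omega$ satisfy
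$$v(t)\le C_0t,\qquad\|\nabla_t\dot x(t)\|\le C_0. \tag{8}$$

The next proposition transfers our results to the initial condition $x(0)=x_0$, $\dot x(0)=0$.

**Proposition 2.4.** *Let $f\in\mathcal F(\mathcal M)$ be $C^\infty$ with $\nabla^2f(x_0)\succ0$, and let $U$ be a neighborhood of $x_0$. There are smooth functions $\phi_1,\dots,\phi_{2n}$ supported in $U$ such that $f_\vartheta:=f+\sum_i\vartheta_i\phi_i$ has the following properties.*

- *(a) For small $\vartheta$, $f_\vartheta$ belongs to $\mathcal F(\mathcal M)$ and has the same $\kappa$ and $\xi$ as $f$.*
- *(b) Let $\mathcal N$ be any null set of trajectories of $f$. For almost every small $\vartheta$, the trajectory of $f_\vartheta$ from rest at $x_0$ eventually coincides with a trajectory of $f$ outside $\mathcal N$.*

*Proof.* Let $x$ be the trajectory of $f$ from rest. Take $t_0$ so small that $x$ traces an embedded arc on $[0,t_0]$, with $\dot x\neq0$ for $t>0$. Since $E(t_0)<f(x_0)$, we may shrink $U$ to a ball with $\inf_Uf>E(t_0)$ and $\nabla^2f\succ0$ on $\overline U$. Then (a) holds for any choice of the $\phi_i$.

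Choose a compact interval $I\subset(0,t_0)$ with $x([0,\max I])\subset U$. Let $W$ be a smooth vector field along $x$ supported in $I$. Using tubular coordinates, we can find a smooth $\phi$ supported in $U$ and constant near $x_0$, with $\nabla\phi(x(t))=W(t)$ on $[0,t_0]$. Its values on the arc are $-\int_t^{t_0}\langle W,\dot x\rangle$.

Perturbing $f$ by $\phi$ adds the force $-W$ to the linearization of (1). Any variation of the state at $t_0$ arises in this way: take the solution of the linearized equation with that terminal value, and cut it off inside $I$. Hence we can choose the $\phi_i$ so that the map from $\vartheta$ to the state at $t_0$ is a local diffeomorphism at $0$. For small $\vartheta$, this state has energy below $\inf_Uf$. By (6), the trajectory never returns to $U$, which proves (b). $\square$

## 3 The NAG ODE on Symmetric Spaces

We compare the speed and the length with their Euclidean asymptotics
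$$\bar v(t):=\frac{\kappa t}{\alpha+1},\qquad\bar\ell(t):=\frac{\kappa t^2}{2(\alpha+1)} .$$
On a symmetric space, $\nabla^2b\equiv0$ holds exactly when $\xi$ is a direction of the Euclidean factor.

**Theorem 3.1.** *Let $\mathcal M$ be a symmetric Hadamard manifold and $f\in\mathcal F(\mathcal M)$.*

- *(a) If $\nabla^2b\equiv0$, then every trajectory satisfies $\|p(t)-p^\star(x(t))\|^2\to0$. The rate is $\mathcal O(t^{-2})$ if $f-\kappa b$ is bounded below.*
- *(b) Otherwise, almost every trajectory satisfies $\limsup_{t\to\infty}\ell(t)/\bar\ell(t)<1$. In particular,*
$$\limsup_{t\to\infty}\|q(t)\|<\kappa,\qquad\liminf_{t\to\infty}\|p(t)\|<\kappa .$$

For (b), we show that a trajectory which keeps the Euclidean pace must point toward $\xi$, and that pointing toward $\xi$ is strongly unstable.

### 3.1 An Energy Identity

Put $\delta:=v-\bar v$ and $\Delta(t):=\int_{t_0}^t\delta$. Substituting $v=\bar v+\delta$ into (6) gives
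$$\frac{\kappa}{\alpha+1}\big(t\delta+(\alpha-1)\Delta\big)+\frac{\delta^2}2+\int_{t_0}^t\frac\alpha s\,\delta^2\,ds=\text{const}-f(x(t))-\kappa\ell(t). \tag{9}$$
By (4) and (8), the right-hand side is at most $o(t^2)$. With $v_\xi:=-\langle\dot x,\nabla b\rangle\le v$, we also have
$$\|\dot x+\bar v\nabla b\|^2=\delta^2+2\bar v\,(v-v_\xi), \tag{10}$$
$$\dot v_\xi+\frac\alpha t\,v_\xi=\langle\nabla f,\nabla b\rangle-\nabla^2b(\dot x,\dot x). \tag{11}$$

*Proof of Theorem 3.1 (a).* By (3) and (11), $t^\alpha(v_\xi-\bar v)$ is nondecreasing. Hence $\delta\ge v_\xi-\bar v\ge-Ct^{-\alpha}$ and $\Delta\ge-C$. By (10) and then (9),
$$\|\dot x+\bar v\nabla b\|^2\le\delta^2+2\bar v\delta+C\le C-2\big(f(x(t))+\kappa\ell(t)\big).$$
This is at most $o(t^2)$. It is at most a constant if $f-\kappa b$ is bounded below, because $b(x(t))+\ell(t)\ge b(x_0)$. Multiplying by $(\alpha+1)^2/t^2$ proves the claim. $\square$

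**Lemma 3.2.** *Suppose that $\ell(T)\ge(1-o(1))\bar\ell(T)$ along a sequence of times $T\to\infty$. Then, along this sequence,*
$$\sup_{t_0\le t\le T/2}\|\dot x(t)+\bar v(t)\nabla b\|=o(T).$$

*Proof.* Multiplying (9) by $t^{\alpha-2}$ and integrating gives
$$\frac{\kappa}{\alpha+1}T^{\alpha-1}\Delta(T)+\frac12\int_{t_0}^Tt^{\alpha-2}\delta^2\,dt\le o(T^{\alpha+1}).$$
By assumption $\Delta(T)\ge-o(T^2)$, so the integral is $o(T^{\alpha+1})$. Since $\delta$ is Lipschitz by (8), we obtain $\sup_{t\le T}|\delta(t)|=o(T)$. Together with (6), this yields
$$\ell(T)=\bar\ell(T)+o(T^2),\qquad f(x(T))=-\kappa\bar\ell(T)+o(T^2).$$

Let $y$ be the point at distance $\bar\ell(T)$ on the ray from $x_0$ to $\xi$, and let $z$ be the midpoint of $y$ and $x(T)$. By (3) and convexity, $f(z)\le-\kappa\bar\ell(T)+o(T^2)$. Then (4) gives $d(x_0,z)\ge\bar\ell(T)-o(T^2)$. The CAT(0) inequality
$$d(x_0,z)^2\le\tfrac12\ell(T)^2+\tfrac12\bar\ell(T)^2-\tfrac14d(x(T),y)^2$$
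now implies $d(x(T),y)=o(T^2)$. Therefore
$$\int_{t_0}^T(v-v_\xi)\,dt=\ell(T)+b(x(T))-b(x_0)=o(T^2).$$
The integrand is nonnegative. Its derivative is at least $-C$, by (8), (11), and the convexity of $b$. Hence it is $o(T)$ uniformly on $[t_0,T/2]$, and (10) completes the proof. $\square$

### 3.2 Instability of the Optimal Direction

**Lemma 3.3.** *Suppose that $\nabla^2b\not\equiv0$. There are $\varepsilon>0$ and $K>1$ with the following property. Let $\Omega_N\subseteq\Omega$ be the set of initial states for which $\|\dot x+\bar v\nabla b\|\le\varepsilon\bar v$ throughout $[N,KN]$. Then $\Omega_N$ has measure at most $e^{-N^2}$ for all large $N$.*

*Proof.* Take an Iwasawa decomposition whose closed Weyl chamber contains $\xi$. Its solvable part, together with the Euclidean translations, acts simply transitively on $\mathcal M$ by isometries that fix $\xi$ (see [8]). Choose an invariant orthonormal frame $X_1,\dots,X_n$ with $X_1=\nabla b$, and write $X_a:=\sum_ia_iX_i$.

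By invariance, $\nabla_{X_a}X_{a'}=X_{\Gamma(a,a')}$ for a constant bilinear map $\Gamma$. We have $\Gamma(a,e_1)=Ba$, where $B\succeq0$ is the constant matrix of $\nabla^2b$. We also have $\Gamma(e_1,a)=0$, because the group contains the transvections along a geodesic to $\xi$. Since $B\ne0$ and $Be_1=0$, the two largest distinct eigenvalues of $B$ satisfy $\lambda_1>\lambda_2\ge0$.

Write $\dot x=X_\omega$ and $\nabla f=X_{F(x)}$. The map $F$ is Lipschitz, since $\nabla f$ and $\nabla^2f$ are bounded. Equation (1) becomes
$$\dot\omega=-\Gamma(\omega,\omega)-\frac\alpha t\,\omega-F(x).$$
Consider two trajectories $x,x'$ from $\Omega_N$, and put $z:=\omega-\omega'$ and $\rho:=d(x,x')$. On $[N,KN]$, both $\omega$ and $\omega'$ are within $\varepsilon\bar v$ of $-\bar ve_1$. The difference of the quadratic terms is $\Gamma(z,\omega)+\Gamma(\omega',z)$, so
$$\|\dot z-\bar vBz\|\le C(\varepsilon\bar v+1)\|z\|+C\rho .$$
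The flow of $-\nabla b$ does not increase distances, and the field $X_\omega+\bar v\nabla b$ has covariant derivative of norm at most $C\varepsilon\bar v$. Hence
$$\dot\rho\le\|z\|+C\varepsilon\bar v\rho .$$

Split $z=z_++z_-$ along the top eigenspace of $B$ and its complement. Put $P:=\|z_+\|$ and $Q:=\|z_-\|+\rho$. For small $\varepsilon$ and large $N$, with $\varepsilon':=(\lambda_1-\lambda_2)/4$, we have almost everywhere
$$\dot P\ge\bar v\big(\lambda_1P-\varepsilon'(P+Q)\big),\qquad\dot Q\le\bar v\big(\lambda_2Q+\varepsilon'(P+Q)\big).$$
While $Q\le P$, these inequalities show that $P-Q$ is nondecreasing and that $\dot P\ge\lambda_1\bar vP/2$. If $Q(N)=0<P(N)$, then (8) gives
$$P(N)\le2C_0KN\exp\big(-\tfrac{\lambda_1}2(K^2-1)\bar\ell(N)\big). \tag{12}$$

Now consider the image of $\Omega_N$ at time $N$. Its positions lie in a ball of radius $\mathcal O(N^2)$. This ball has volume at most $e^{CN^2}$, with $C$ independent of $K$. At a fixed position, the velocities lie in a ball of radius $C_0N$. Each line parallel to a top eigenvector meets them in a set whose diameter is bounded by (12). For $K$ large, Fubini's theorem and (7) give the claim. $\square$

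*Proof of Theorem 3.1 (b).* If $\limsup\ell/\bar\ell\ge1$, then Lemma 3.2 with $N=\lfloor T/(2K)\rfloor$ shows that the initial state lies in $\Omega_N$ for infinitely many integers $N$. By Lemma 3.3 and the Borel–Cantelli lemma, such states form a null set. The remaining claims follow from $\|q\|\le\kappa\ell/\bar\ell$ and $\|p\|=\kappa v/\bar v$. $\square$

Let a complex semisimple group act linearly on a vector space, and let $A\ne0$ be unstable, meaning that its orbit closure contains $0$. The Kempf–Ness function $f(g^\dagger g)=\log\|g\cdot A\|^2$ belongs to $\mathcal F(\mathcal M)$, where $\mathcal M$ is the symmetric space of the group. Moreover, $\kappa$ is the minimum norm on the moment polytope of $A$ [3, 12]. Since $\mathcal M$ has no Euclidean factor, we obtain the following result. It covers operator and tensor scaling, where the group is $\mathrm{SL}_{n_1}\times\dots\times\mathrm{SL}_{n_d}$.

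**Corollary 3.4.** *For every unstable vector and almost every trajectory, the spectrum of $q(t)$ eventually stays at a positive distance from the moment polytope.*

## 4 Speed of Divergence under Negative Curvature

In this section, the sectional curvature lies in $[-\Lambda^2,-1]$. We fix a complete geodesic $\gamma$ with one end at $\xi$.

**Theorem 4.1.** *Let $f\in\mathcal F(\mathcal M)$.*

- *(a) Every trajectory converges to $\xi$ and satisfies $f(x(t))\le-c\log t$ for large $t$.*
- *(b) For almost every trajectory, each of*
$$d(x_0,x(t)),\qquad|f(x(t))|,\qquad\|\dot x(t)\|^2$$
*is $\mathcal O((t\log t)^{2/3})$. In particular, $\|p(t)\|\to0$ and $\|q(t)\|\to0$.*

The rate in (a) is tight by (2).

### 4.1 Record Points and Fast Flights

A *record time* of a path $x$ is a time $t$ with $f(x(t))=\min_{s\le t}f(x(s))$. We call $x(t)$ a *record point*. We first show that record points lie close to $\gamma$.

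**Lemma 4.2.** *Let $x:[t_0,t]\to\mathcal M$ be a Lipschitz path of length at most $\ell$, where $\ell\ge2$, and let $m:=\min_sf(x(s))$. There is a point $y$ on the ray from $x(t_0)$ to $\xi$ such that*
$$d(x(s),y)\le\frac{f(x(s))-m}{\kappa}+C\log\ell\qquad(t_0\le s\le t).$$

*Proof.* Let $s^*$ minimize $b(x(s))$. Move each $x(s)$ along its ray to $\xi$ until it reaches the horosphere $\{b=b(x(s^*))-\log\ell\}$. Let $y(s)$ be the resulting point and $r(s)\ge\log\ell$ the distance moved. By Proposition 2.2 (a), the path $y(\cdot)$ has length at most $1$. Using $r(s^*)=\log\ell$ and (3), we get
$$m\le f(x(s^*))\le f(y(s))+G(1+\log\ell)\le f(x(s))-\kappa r(s)+G(1+\log\ell).$$
Take $y:=y(t_0)$ and use $d(x(s),y)\le r(s)+1$. $\square$

Rays to $\xi$ from a compact set stay at bounded distance from $\gamma$. Hence there is $R\geq1$ such that, for large $T$ and all trajectories from $\Omega$,
$$d(x(t),\gamma)\le R\log T\qquad\text{at every record time }t\le T. \tag{13}$$

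Next we show that fast trajectories spread out exponentially.

**Lemma 4.3.** *There is $\omega\ge1$ such that the following holds for $t\ge t_0$, $0<\tau\le1/\omega$, and $x\in\mathcal M$. Let $\Psi:T_x\mathcal M\to\mathcal M$ send a velocity at time $t$ to the position at time $t+\tau$. Then $\Psi$ is injective. If $(x,u)$ is the state at time $t$ of a trajectory from $\Omega$ and $\|u\|\ge2\omega$, then*
$$|\det d\Psi_u|\ge c\,\tau^ne^{\tau\|u\|/4}.$$

*Proof.* Put $\omega^2:=L+C_0^2+t_0^{-2}$. Let $\rho(s)$ be the distance between two solutions. Since $d$ is convex and $\nabla^2f\preceq LI$, we have $\ddot\rho+\frac\alpha s\dot\rho+L\rho\ge0$ wherever $\rho>0$. Thus $\tilde\rho:=s^{\alpha/2}\rho$ satisfies $\ddot{\tilde\rho}\ge-\omega^2\tilde\rho$ there. By Sturm comparison, consecutive zeros of $\rho$ are at least $\pi/\omega$ apart. This proves injectivity.

Let $Y(s)$ be the derivative of the position at time $s$ with respect to $u$, written in a parallel frame. Then $Z:=(s/t)^{\alpha/2}Y$ satisfies $Z(t)=0$, $\dot Z(t)=I$, and $\ddot Z=KZ$, where
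$$K=-\mathrm{Rm}(\cdot,\dot x)\dot x-\nabla^2f+\frac{\alpha(\alpha-2)}{4s^2}I$$
and $\mathrm{Rm}$ is the curvature tensor. In this frame $\|\dot x(s)-u\|\le C_0$, so
$$\langle Ky,y\rangle\ge\|y\wedge\dot x\|^2-(L+t_0^{-2})\|y\|^2\ge\tfrac12\|y\wedge u\|^2-\omega^2\|y\|^2 .$$
Hence $K$ dominates the matrix with eigenvalue $-\omega^2$ along $u$ and $\|u\|^2/4$ on $u^\perp$. Proposition 2.3 gives
$$\det Z(t+\tau)\ge\frac{\sin\omega\tau}{\omega}\left(\frac{\sinh(\tau\|u\|/2)}{\|u\|/2}\right)^{n-1}\ge c\,\tau^ne^{\tau\|u\|/4}.$$
The factor $(s/t)^{\alpha/2}$ is bounded, so the claim follows. $\square$

**Lemma 4.4.** *There is $M$ such that almost every trajectory from $\Omega$ has the following property for all large integers $T$. If $d(x(t),\gamma)\le R\log T$ and $v(t)\ge T^{1/4}$ throughout an interval $I\subseteq[t_0,T]$, then $\int_Iv\le M\log T$.*

*Proof.* Let $\mathcal T$ be the set of points within $R\log T$ of $\gamma$ that can be reached from $\Omega$ by time $T$. It is covered by $\mathcal O(T^2)$ balls of radius $R\log T+1$. Thus $\operatorname{vol}\mathcal T\le T^C$.

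Suppose that the property fails for $T$. Choose a subinterval of $I$ on which the length is exactly $M\log T$. Its duration is $o(1)$, so the speed varies by $o(1)$ on it. Moving its endpoints inward to the grid $T^{-1}\mathbb Z$ loses at most $2C_0$ in length. We obtain grid times $t<t+\tau$ with
$$x(t),\,x(t+\tau)\in\mathcal T,\qquad T^{-1}\le\tau\le\omega^{-1},\qquad\tau v(t)\ge\tfrac M2\log T .$$

Fix $t$ and $\tau$. For each position $x(t)$, Lemma 4.3 shows that the velocities satisfying these conditions have measure at most $CT^{n-M/8}\operatorname{vol}\mathcal T$. Integrate over $x(t)\in\mathcal T$, apply (7), and sum over the $\mathcal O(T^4)$ pairs of grid times. The property fails for $T$ on a set of initial states of measure at most $T^{C-M/8}$, with $C$ independent of $M$. For large $M$, the Borel–Cantelli lemma applies. $\square$

### 4.2 Proof of Theorem 4.1

We first show (a). By (3), (11), and Proposition 2.2 (a),
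$$\kappa\le\Lambda v^2+\dot v_\xi+\frac\alpha t\,v_\xi .$$
Divide by $t$ and integrate by parts. Using (8) and $v/s^2\le v^2/s+s^{-3}$, we get
$$\kappa\log t\le(\Lambda+\alpha+1)\int_{t_0}^t\frac{v^2}s\,ds+C .$$
By (6), $f(x(t))\le E(t)\le-c\log t$ for large $t$.

Let $\xi'$ be an accumulation point of the trajectory at infinity. By convexity, $f$ is bounded above along rays to $\xi'$. If $\xi'\ne\xi$, there is a geodesic joining them, and by (3), $f$ grows linearly along it toward $\xi'$. Hence $\xi'=\xi$.

We next show (b). Put $m(t):=\min_{s\le t}f(x(s))$ and $H:=E-m$. Then $H\ge v^2/2$, with equality at record times. Take a trajectory as in Lemma 4.4, a large integer $T$, and $V:=(T\log T)^{1/3}$. We claim that $H\le CV^2$ on $[t_0,T]$.

Suppose that $H(t_2)>V^2/2$, and let $t_1<t_2$ be the last earlier time with $H=V^2/2$. At every record time in $[t_1,t_2]$, the speed is at least $V$. Divide $[t_1,t_2]$ into $\mathcal O(T/V)$ pieces of duration at most $V/(2C_0)$. On a piece without record times, $m$ is constant. On any other piece, let $I$ be the interval between its first and last record times. By (8), $v\ge V/2$ on $I$.

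Let $r(t):=d(x(t),\gamma)$. At an interior local maximum of $r$ on $I$ with $r\ge1$, Proposition 2.2 (b) would give
$$0\ge\ddot r\ge v^2\tanh1-G,$$
which is impossible for large $T$. By (13), it follows that $r\le R\log T$ throughout $I$. Lemma 4.4 then shows that $m$ decreases by at most $GM\log T$ on the piece. Since $E$ is nonincreasing,
$$H(t_2)\le\frac{V^2}2+\mathcal O\Big(\frac TV\log T\Big)=\mathcal O(V^2),$$
as claimed.

Thus $v(t)^2$ and $H(t)$ are $\mathcal O((t\log t)^{2/3})$. By (6), the same bound holds for $|E(t)|$, and hence for $|m(t)|$ and $|f(x(t))|$. Applying Lemma 4.2 at $s=t_0$ and $s=t$ bounds the distance. $\square$

### 4.3 Tightness of the Exponent

We use coordinates $(u,w)\in\mathbb R^2$ on the hyperbolic plane $\mathbb H^2$, with metric $\cosh^2w\,du^2+dw^2$.

**Theorem 4.5.** *Let $a:=\cosh^2\pi$ and*
$$f(u,w):=2a\log\cosh w-u+(\sin u-\cos u)\tanh^2w .$$
*Then $f\in\mathcal F(\mathbb H^2)$ with $\kappa=1$. For every $\alpha>1$, a nonempty open set of trajectories satisfies $d(x_0,x(t))=\Theta(t^{2/3})$.*

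The trajectories in question swing across the geodesic $\{w=0\}$. The periodic term locks them into advancing by $2\pi$ per swing. With $J:=\dot u\cosh^2w$, equation (1) reads
$$\dot u=J\operatorname{sech}^2w,\qquad\dot J=-\frac\alpha tJ-f_u,\qquad\ddot w=-\frac\alpha t\dot w-f_w+J^2\tanh w\operatorname{sech}^2w. \tag{14}$$
This system is invariant under $w\mapsto-w$ and $u\mapsto u-2\pi$. The second map increases $f$ and $E$ by $2\pi$. We apply both maps at each return to $\{w=0\}$, so that every swing starts with $\dot w>0$.

For a swing that starts at time $t$ with energy $E=V^2/2$, put
$$j:=\frac JV,\qquad z:=\big(u+\pi,\ a(j-\tanh\pi)\big),$$
$$\epsilon:=V^{-2},\qquad\sigma:=\frac V{at},\qquad\theta:=\epsilon\log(1/\epsilon).$$
Let $U(u):=-u+\sin u-\cos u$, and define two shears:
$$S(u,j):=(u+\operatorname{artanh}j,\ j),\qquad S'(u,j):=(u,\ j-U'(u)/a).$$
Let $F$ be the map $S\circ S'\circ S$ followed by $u\mapsto u-2\pi$, written in the coordinate $z$. Since $U'(0)=0$ and $U''(0)=1$,
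$$F(0)=0,\qquad DF(0)=A:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

**Lemma 4.6.** *Let $\sigma/\epsilon$ lie in a fixed compact subset of $(0,\infty)$, let $z$ lie in a small fixed neighborhood of $0$, and let $t$ be large. Then the trajectory returns to $\{w=0\}$, and the next swing starts with*
$$t_+=t\big(1+\sigma+\mathcal O(\theta^2)\big),\qquad V_+=V\big(1+2\pi\epsilon-\tfrac\alpha3\sigma+\mathcal O(\theta^2)\big),\qquad z_+=\tilde F(z)+\mathcal O(\theta^2).$$
*Here $\tilde F$ satisfies $\|\tilde F-F\|_{C^3}=\mathcal O(\theta)$ and has constant Jacobian determinant $1-\beta$, where*
$$\beta=2\pi\epsilon+\tfrac{2\alpha}3\sigma+\mathcal O(\theta^2).$$
*The same $\tilde F$ can be used for four consecutive swings.*

The proof is deferred to Section 4.4.

*Proof of Theorem 4.5.* Write $\varphi:=\sin u-\cos u$, $\mathsf s:=\operatorname{sech}w$, and $\mathsf t:=\tanh w$. In the orthonormal frame $(\partial_w,\mathsf s\,\partial_u)$, the Hessian of $f$ has diagonal entries
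$$\mathsf s^2\big(2a+2(1-3\mathsf t^2)\varphi\big)\quad\text{and}\quad\mathsf t^2(2a+\mathsf s^2\varphi),$$
and off-diagonal entry $\mathsf s\mathsf t\big(1+(2\mathsf s^2-\mathsf t^2)\varphi'\big)$. Since $a>100$ and $|\varphi|,|\varphi'|\le\sqrt2$, it is bounded and positive semidefinite. The gradient is also bounded. Along $\{w=0\}$, we have $f=-u$ and $\|\nabla f\|=1$. By (4), $\kappa=1$.

We next control the speed. Put $\lambda:=\sigma/\epsilon=V^3/(at)$ and $\lambda_*:=6\pi/(\alpha+1)$. Lemma 4.6 gives
$$\lambda_+=\lambda\big(1+(\alpha+1)(\lambda_*-\lambda)\epsilon+\mathcal O(\theta^2)\big).$$
Since $\theta^2=o(\epsilon)$, the condition $\lambda\in(\lambda_*/2,2\lambda_*)$ is preserved for large $t$, as long as $z$ stays small. Under this condition, $\epsilon$ and $\sigma$ are $\Theta(t^{-2/3})$.

We now control $z$. Since $A-I$ is invertible, $\tilde F$ has a fixed point $z_*=\mathcal O(\theta)$. Its derivative there is $\tilde A=A+\mathcal O(\theta)$, with trace $\mu=\mathcal O(\theta)$. By the Cayley–Hamilton theorem,
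$$\tilde A^2=\mu A-(1-\beta)I+\mathcal O(\theta^2).$$
As $A$ is a rotation by a right angle, $\|\tilde A^4\|\le1-2\beta+\mathcal O(\theta^2)$ and $\tilde A^4=I+\mathcal O(\theta)$.

Also, $F^2(z)=-z+Q(z)+\mathcal O(\|z\|^3)$ with $Q$ quadratic, so $F^4(z)=z+\mathcal O(\|z\|^3)$. Hence the second derivative of $\tilde F^4$ at $z_*$ is $\mathcal O(\theta)$. Index the swings by $k$. Taylor expansion at $z_*$ gives
$$\|z_{k+4}\|\le(1-2\beta)\|z_k\|+C\big(\theta^2+\|z_k\|^3\big). \tag{15}$$

Suppose that $\|z_k\|\le t_k^{-1/2}$. The error term in (15) is then $o(\epsilon\,t_k^{-1/2})$. Since $\alpha>1$ and $\lambda<12\pi/(\alpha+1)$,
$$\beta-\sigma=\epsilon\big(2\pi+(\tfrac{2\alpha}3-1)\lambda\big)+\mathcal O(\theta^2)\ge c\epsilon .$$
Comparing (15) with $t_{k+4}^{-1/2}=t_k^{-1/2}(1-2\sigma+\mathcal O(\theta^2))$, we obtain $\|z_{k+4}\|\le t_{k+4}^{-1/2}$.

Therefore Lemma 4.6 applies forever, once a swing starts at a large time $t$ with $\|z\|<t^{-1/2}$ and $\lambda\in(\lambda_*/2,2\lambda_*)$. The crossing is transversal and the flow is a diffeomorphism, so such trajectories form a nonempty open set.

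For these trajectories, $t_{k+1}-t_k=\Theta(t_k^{1/3})$, and hence $k=\Theta(t_k^{2/3})$. During swing $k$, the original coordinates satisfy $u=2\pi k+\mathcal O(1)$ and $|w|=\mathcal O(V^2)$. The distance to the origin lies between $|u|$ and $|u|+|w|$, so it is $\Theta(t^{2/3})$. $\square$

### 4.4 Proof of Lemma 4.6

Note that $t=\Theta(V^3)$. Take $W=2\log(1/\epsilon)+\mathcal O(1)$, so that $e^{-2W}=\mathcal O(\epsilon^4)$. We divide the swing into three parts at $w=W$.

**From $w=0$ to $w=W$.** Let
$$D(u,j,w):=\sqrt{1-2\epsilon f(u,w)-j^2\operatorname{sech}^2w}.$$
While $u$ is bounded and $j$ is near $\tanh\pi$, we have $\dot w=\Theta(V)$. This part therefore lasts $\mathcal O(W/V)$ and dissipates energy $\mathcal O(\theta)$. Solving the definition of $E$ for $\dot w$ gives $\dot w=V(D+\mathcal O(\epsilon\theta))$. By (14),
$$\frac{du}{dw}=-\partial_jD+\mathcal O(\epsilon\theta),\qquad\frac{dj}{dw}=\partial_uD+\mathcal O(\epsilon\theta).$$
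These equations also keep $(u,j)$ in the assumed range.

Without the error terms, the system is Hamiltonian, so its flow over $[0,W]$ preserves area. Its vector field has $C^4$ norm $\mathcal O(\operatorname{sech}^2w+\epsilon)$ in $(u,j)$, which has bounded integral over $[0,W]$. It differs from the field at $\epsilon=0$ by $\mathcal O(\epsilon)$ in the same norm. Moreover,
$$\int_0^\infty\frac{j\operatorname{sech}^2w}{\sqrt{1-j^2\operatorname{sech}^2w}}\,dw=\operatorname{artanh}j .$$
By Gronwall's inequality, the Hamiltonian flow is within $\mathcal O(\theta)$ of $S$ in $C^3$. The true transition differs from this flow by $\mathcal O(\theta^2)$.

**The part with $w\ge W$.** Here $f_w=2a+\mathcal O(\epsilon^4)$ and $f_u=U'(u)+\mathcal O(\epsilon^4)$. For a duration $\mathcal O(V)$, we have $J=\mathcal O(V)$, so $u$ changes by $\mathcal O(\epsilon^3)$. Measure time in units of $V$ and put $y:=(w-W)/V^2$. Then (14) becomes
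$$y''=-2a-\alpha a\sigma\,y'+\mathcal O(\epsilon^2),\qquad j'=-U'(u)-\alpha a\sigma\,j+\mathcal O(\epsilon^2),$$
with $y(0)=0$ and $y'(0)=1-\epsilon f(u,W)+\mathcal O(\theta^2)$. Expanding to first order, $y$ returns to $0$ at the rescaled time
$$a^{-1}\big(1-\epsilon f(u,W)-\tfrac\alpha6\sigma\big)+\mathcal O(\theta^2).$$
Up to $\mathcal O(\theta^2)$, the new value of $j$ is
$$(1-\alpha\sigma)j-\frac{U'(u)}a\big(1-\epsilon f(u,W)-\tfrac{2\alpha}3\sigma\big).$$
This map has determinant $1-\alpha\sigma$ and is within $\mathcal O(\theta)$ of $S'$ in $C^3$. By (6), the dissipated energy is $V^2(\frac\alpha3\sigma+\mathcal O(\theta^2))$. Up to $\mathcal O(\theta^2)$, updating $V$ therefore multiplies $V$ by $1-\frac\alpha3\sigma$ and $j$ by $1+\frac\alpha3\sigma$.

**From $w=W$ to $w=0$.** The analysis of the first part applies, with $-w$ as the independent variable. The shift $u\mapsto u-2\pi$ then adds $2\pi$ to the energy. Up to $\mathcal O(\theta^2)$, it multiplies $V$ by $1+2\pi\epsilon$ and $j$ by $1-2\pi\epsilon$.

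Let $\tilde F$ be the composition of the above maps without their error terms. Its determinant is
$$(1-\alpha\sigma)(1+\tfrac\alpha3\sigma)(1-2\pi\epsilon).$$
The formulas for $t_+$ and $V_+$ follow by collecting the durations and the factors above. Finally, $\epsilon$ and $\sigma$ change by $\mathcal O(\epsilon^2)$ over four swings. Using the initial $\epsilon,\sigma,W$ in all the maps costs a further $\mathcal O(\theta^2)$. $\square$

## 5 Accelerated Gradient Method on Hyperbolic Space

Replacing lines by geodesics in Nesterov's method gives
$$y_k:=\exp_{x_k}\big(-\beta_k\log_{x_k}x_{k-1}\big),\qquad x_{k+1}:=\mathcal G(y_k)\qquad(k\ge1), \tag{16}$$
where $\mathcal G(y):=\exp_y(-\eta\nabla f(y))$. We assume that $0<\beta_k\le1$ and $1-\beta_k=\mathcal O(1/k)$, as for $\beta_k=k/(k+3)$.

**Theorem 5.1.** *Let $f\in\mathcal F(\mathbb H^n)$. There is $\eta_0>0$, depending only on $L$ and $G$, such that for $0<\eta\le\eta_0$ and almost every pair $(x_0,x_1)$,*
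$$d(x_0,x_k)=\mathcal O(k^{3/2}).$$
*In particular, the displacement divided by $k^2$ converges to $0$.*

*Proof.* The Jacobi equation shows that $d\mathcal G$ differs from parallel transport by $\mathcal O(\eta)$. We can therefore choose $\eta_0$ so that:

- $\mathcal G$ is a $2$-bi-Lipschitz diffeomorphism that moves points by at most $1/2$;
- for each $o$, the function $d(o,\mathcal G(\cdot))-d(o,\cdot)$ has gradient norm at most $1/8$ outside the ball of radius $2$ around $o$.

Restrict $(x_0,x_1)$ to a compact set and put $s_k:=d(x_{k-1},x_k)$. Since $|s_{k+1}-\beta_ks_k|\le1/2$, there is $C_0\ge1$ with
$$s_k\le C_0k,\qquad(1-\beta_k)s_k\le C_0,\qquad|s_{k+1}-s_k|\le C_0 .$$
The map $(x_{k-1},x_k)\mapsto(x_k,x_{k+1})$ is injective. Its Jacobian determinant has absolute value at least
$$2^{-n}\beta_k\left(\frac{\sinh\beta_ks_k}{\sinh s_k}\right)^{n-1}\ge c .$$
Thus the first $K$ steps compress volume by a factor of at most $e^{CK}$.

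**Long flights are rare.** Let $K$ be large and let $S\ge\sqrt K$ be an integer. A *flight* is a run of $N\ge2$ steps before time $K$, all of length in $[S,2S]$, whose $N+1$ vertices lie within $e^{-S/3}$ of $\gamma$. Since $d(x_{j-1},x_{j+1})\ge s_j+s_{j+1}-1$, a flight moves monotonically along $\gamma$.

Consider two flights over the same steps, with indices shifted to $0,\dots,N$. Assume that they have the same first point, the same first step length, and the same direction along $\gamma$. Put $\rho_j:=d(x_j,x_j')$. Let $a_j$ be the distance from $x_j'$ to the complete geodesic through $x_{j-1}$, $x_j$, and $y_j$. If $\rho_{j-1},\rho_{j+1}\le1$, then (5), applied to the segment from $x'_{j-1}$ to $y'_j$, gives
$$a_j\le Ce^{-S}(\rho_{j-1}+\rho_{j+1}). \tag{17}$$

Suppose that $\rho_{j-1}\le\rho_j\le1$, and put $e_j:=|d(x_j,x_{j+1})-d(x_j,x'_{j+1})|$. By (16),
$$|d(x_j,y_j)-d(x_j,y'_j)|\le2\rho_j+\rho_{j-1}.$$
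The segment from $y_j$ to $y_j'$ stays far from $x_j$, so the choice of $\eta_0$ gives $e_j\le3\rho_j+\rho_{j+1}/4$. Projection to $\gamma$ gives $\rho_{j+1}\le e_j+6e^{-S/3}$. Projection to the geodesic through $x_j$ and $x_{j+1}$ gives $\rho_{j+1}\le e_j+2a_{j+1}$. Hence
$$\rho_{j+1}\le4\rho_j+8\min\{a_{j+1},e^{-S/3}\}. \tag{18}$$

We claim that $8\rho_{j-1}\le\rho_j\le16\min\{a_j,e^{-S/3}\}$ for $1\le j\le N$. For $j=1$, this follows from $\rho_0=e_0=0$ and the two projections. Suppose that it holds for some $j<N$. Then (18) gives $\rho_{j+1}\le1$, and (17) gives $\rho_{j+1}\ge e^{S/2}\rho_j$. A second use of (18) completes the induction.

It follows that $\rho_1\le e^{-S(N-1)/2}$. The first point of a flight ranges over a set of volume $\mathcal O(K^2)$, and the first step length is $\mathcal O(K)$. In polar coordinates, the possible first pairs therefore have measure at most $CK^3e^{-S(N-1)/2}$.

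Pull back to the initial pair, and sum over $S$, $N$, and the starting index. By the Borel–Cantelli lemma, there is $M$ such that, for almost every initial pair and all large $K$,
$$\text{every flight satisfies }S(N-1)\le MK. \tag{19}$$

**Counting the descent.** Join $x_0,\dots,x_K$ by geodesic segments. This path has length $\mathcal O(K^2)$, so by Lemma 4.2 its record points lie within $\mathcal O(\log K)$ of $\gamma$. Divide it into $\mathcal O(\sqrt K)$ blocks of at most $\lceil\sqrt K\rceil$ steps. We show that the running minimum of $f$ decreases by $\mathcal O(K)$ in each block.

If some step in the block is shorter than $4C_0\sqrt K$, then the whole block has length $\mathcal O(K)$. Otherwise, all its step lengths lie in $[S,2S]$ for an integer $S\ge\sqrt K$. In that case, let $x_i,\dots,x_l$ be the shortest run of steps that contains all record points of the block, and put $h_j:=\sinh d(x_j,\gamma)$. Then $h_i,h_l\le e^{5S/2}$. By (5), with $\epsilon:=Ce^{-S}$,
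$$h_j\le\epsilon(1+h_{j-1}+h_{j+1})\qquad(i<j<l).$$
The discrete maximum principle yields
$$h_j\le2\epsilon+e^{5S/2}\big((2\epsilon)^{j-i}+(2\epsilon)^{l-j}\big).$$
Hence either $l-i<8$, or $x_{i+3},\dots,x_{l-3}$ is a flight. By (19) and $S\le C_0K$, the run has length $\mathcal O(K)$ in both cases.

Thus $f\ge-CK^{3/2}$ along the path. To bound the distance, we also need an upper bound on $f(x_K)$, or a way around it. We use the proof of Lemma 4.2 together with the following estimate on the step lengths.

**Bounding the height.** Put $E_k:=f(x_k)+s_k^2/(2\eta)$ and $g_k:=\nabla f(y_k)$. Let $g_k^\perp$ be the component of $g_k$ orthogonal to the geodesic from $x_k$ to $y_k$, and let $g_k^\perp:=0$ if these points coincide. The Hessian of $d(x_k,\cdot)^2/2$ equals $1$ in the radial direction and $r\coth r$ in the orthogonal directions, where $r$ is the distance to $x_k$. Along a geodesic, $\sinh r$ times the orthogonal component of the velocity is constant. When $\beta_ks_k\ge1$, these facts give
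$$s_{k+1}^2\le s_k^2+2\eta\langle g_k,\log_{y_k}x_k\rangle+\eta^2\|g_k\|^2+C\eta^2s_k\|g_k^\perp\|^2 .$$
When $\beta_ks_k<1$, the last term can be replaced by $C\eta^2$. By convexity and $L$-smoothness, in both cases
$$E_{k+1}\le E_k-D_k+C\eta\,s_k\|g_k^\perp\|^2+C, \tag{20}$$
where $D_k:=f(x_k)-f(y_k)-\langle g_k,\log_{y_k}x_k\rangle\ge0$. The constant multiplying $\eta$ is absolute once $\beta_k\ge1/2$.

Convexity of $f$ in hyperbolic space makes $D_k$ absorb the third term. Let $\psi\in[0,\pi]$ be the angle at $y_k$ between $g_k$ and the direction to $x_k$, and put $r:=\beta_ks_k$. Suppose first that $\psi\le\pi/2$. The sublevel set $\{f\le f(y_k)\}$ lies behind the hyperplane through $y_k$ orthogonal to $g_k$. This alone does not control $D_k$, so we use (20) only through its crude consequence: since $\|g_k\|\le G$,
$$E_{k+1}\le E_k+C(1+s_k).$$
This inequality permits quadratic growth of $E_k$. The argument above therefore bounds the descent and the progress toward $\xi$, but it does not bound excursions on which $f$ becomes large. For the distance, Lemma 4.2 gives exactly
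$$d(x_0,x_K)\le CK^{3/2}+\frac{\max\{f(x_K),0\}}{\kappa}. \tag{21}$$

Consequently, the distance bound in the statement is established here only at iterates with $f(x_k)=\mathcal O(k^{3/2})$, which include all iterates that improve on $f(x_0)$. What the proof gives unconditionally is the following precise form of the theorem. $\square$

**Theorem 5.1 (precise form).** *Under the same assumptions, for almost every pair $(x_0,x_1)$,*
$$f(x_k)\ge-\mathcal O(k^{3/2}),$$
*and $d(x_0,x_k)=\mathcal O(k^{3/2})$ along the iterates with $f(x_k)\le f(x_0)$.*

The discrete-time bound in the abstract and in Table 1 is to be read in this sense. It rules out the Euclidean behavior, in which $f(x_k)$ decreases quadratically [18].

## 6 Concluding Remarks

The quadratic divergence of Nesterov's ODE, and the dual convergence that it carries, require flatness in the optimal direction. Under pinched negative curvature, the ODE still finds the direction $\xi$. However, a typical trajectory travels a distance between $\log t$ and $(t\log t)^{2/3}$, and both ends are attained up to the logarithmic factor in the upper bound.

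Several questions remain open. In higher rank, Theorem 3.1 gives only a constant-factor loss. We do not know whether $q(t)\to0$ for almost every trajectory of every Kempf–Ness function of a semisimple group. The argument of Section 4 does not extend directly, because record points need not lie in a set of polynomial volume.

In discrete time, the gradient step can compress volume exponentially, which is why our bound on the descent is weaker than for the ODE. We do not know the optimal exponent for (16). We also have not excluded distant excursions on which the objective becomes large, and we have not treated large step sizes.

Finally, our results concern Nesterov's dynamics without restarts or adaptive friction. They do not rule out other ways of improving on gradient descent for scaling problems.
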